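# A Sharp Rank Barrier for the Regularity of Optimal Controls under Multilevel Fractional Sobolev Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast solvers for elliptic control problems often replace a fractional Sobolev norm in the cost functional by an equivalent multilevel norm. We determine what this does to the regularity of the optimal control. The constraint is a Neumann problem on $(0,1)^n$, and the control is measured in the dual of $H^t$, $0<t<1$.

For the Riesz operator of Burstedde and Kunoth with piecewise multilinear wavelets, the best approximation error of the control on level $J$ is of exact order $2^{-J/2}$, instead of the expected $2^{-J}$. This holds for all $L_2$ data outside a space of dimension at most one.

We then consider arbitrary equivalent Hilbert norms. If the control obeys the same $H^k$ regularity estimate as for the spectral norm, then the far-field rank of the Riesz operator is at least $\binom{n+k}{n}$ almost everywhere. If this rank is finite everywhere, as it is for the usual local multilevel norms, then generic smooth data give nowhere smooth controls for almost every regularization parameter. The rank bound is attained for all $n$, $k$ and $t$ by a box spline operator that can be applied in linear complexity. For $k\ge1$, $L_2$ data and observation in $H^1$, this operator restores first order convergence at linear cost.

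**Keywords:** Control problem, fractional Sobolev norms, Riesz operator, wavelets, order reduction, far-field rank, Peetre's theorem, box splines.

**MSC classification:** 49N60, 65K10, 65N55, 65T60, 46E35.

## 1 Introduction

Norms equivalent to a fractional Sobolev norm can be evaluated on finite element spaces in linear complexity, by wavelet transforms or other multilevel decompositions [BPV, BPX, D]. When such a norm serves as a preconditioner, only the equivalence constants matter. When it enters a cost functional, it changes the minimizer.

Burstedde and Kunoth [BK] treat this change as a modeling decision; see also [Bu]. For $0<t<1$ they represent the $H^t$ norm by a convex combination of the mass and stiffness matrices in scaled wavelet coordinates. They solve the resulting control problem by nested iteration, with tolerances matched to the discretization error of a smooth solution. They also observe oscillations in some controls, attribute them to the Riesz operators, and suggest that these could be improved.

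This raises the question studied here. *Can a fast equivalent norm of fractional order preserve the regularity of the optimal control, and what does a given amount of regularity cost?* The limited smoothness of the wavelets does not settle this. For $t=0$ and $t=1$ the construction in [BK] uses the same wavelets, but their singularities cancel and the exact Riesz operators result. One might hope to arrange such a cancellation for fractional $t$.

We first show that the loss of regularity is substantial for the operator of [BK]. With piecewise multilinear wavelets, and for all $L_2$ data outside a space of dimension at most one, the control is approximated with order exactly $1/2$ (Theorem 3.1). For $t\ge1/2$ it is not even in $L_2$. The reduced order is visible in the tables of [BK], although it is not discussed there.

Our main result concerns every Hilbert norm equivalent to the $H^t$ norm. Let $R$ be its Riesz operator. The *far-field rank* $r_R(x)$ is the dimension of the space of germs at $x$ of $Rv$, where $v$ vanishes near $x$. It counts the numbers that a small neighborhood of $x$ must receive from distant sources. It is bounded for all finite sums and products of local wavelet scalings, BPX-type operators and differential operators. We prove that the natural $H^k$ estimate for the control forces

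$$
r_R(x)\ \ge\ \binom{n+k}{n}\qquad\text{for almost every }x \tag{1.1}
$$

(Theorem 4.3). If the rank is finite everywhere, generic smooth data produce nowhere smooth controls for almost every regularization parameter (Theorem 4.5). For integer $t$, by contrast, the exact operators have rank zero and preserve all regularity.

The bound (1.1) is sharp. For all $n$, $k$ and $t\in(0,1)$ we construct an operator that gives the $H^k$ estimate, has equality in (1.1), and can be applied on uniform grids in linear complexity (Theorem 5.3).

Three earlier lines of work are close to (1.1).

- Peetre's theorem [P] says that a local operator on smooth functions is locally a differential operator. It excludes rank zero for smoothness preserving operators of fractional order.
- Smoothness of compactly supported refinable functions forces polynomial reproduction under suitable hypotheses [CDM, Ro]. That theory uses shift invariance and refinement equations. We assume neither, and the number in (1.1) is nevertheless the dimension of the polynomials of degree at most $k$.
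- Dipierro, Savin and Valdinoci [DSV, Theorem 3.1] showed that fractional harmonic functions realize arbitrary finite jets. We borrow their strategy of contradicting a linear relation between derivatives. Their contradiction comes from explicit homogeneous solutions. Here there is no symbol or kernel formula, the relation has variable and possibly only measurable coefficients, and the contradiction comes from coercivity.

It is also well known that a Hilbert scale generated by nonsmooth wavelets eventually departs from the Sobolev scale; see, e.g., [CR, Section 6.2]. We know of no earlier lower bound that applies to all equivalent norms. Our bound concerns one fixed norm on the infinite-dimensional space. It is not a complexity bound for methods that approximate a given norm with increasing accuracy as the grid is refined.

Section 2 relates the regularity of the control to a mapping property of $R$. Section 3 treats the wavelet Riesz operator. The rank barrier is proved in Section 4 and attained in Section 5. Section 6 compares Theorem 3.1 with the computations in [BK].

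We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of levels, scaling parameters and the functions being estimated, and $a\sim b$ if also $b\lesssim a$. Constants may depend on the fixed parameters of the problem. Functions are real valued, except in Fourier expansions and analytic continuations.

## 2 Control Problems with Equivalent Norms

### 2.1 Abstract Formulation

Let $\Omega=(0,1)^n$, let $(\cdot,\cdot)$ be the $L_2$ inner product, and put

$$
a(v,w):=\int_\Omega(\nabla v\cdot\nabla w+vw)\,dx,\qquad v,w\in H^1(\Omega).
$$

The associated Neumann operator $A$ generates a Hilbert scale $\mathcal H^\sigma$, $\sigma\in\mathbb R$, with norms $\|v\|_\sigma:=\|A^{\sigma/2}v\|_{L_2}$. We set $\mathcal H^\infty:=\bigcap_\sigma\mathcal H^\sigma$.

Even extension $v\mapsto v^{\rm e}$ to the torus $\mathbb T:=\mathbb R^n/2\mathbb Z^n$ identifies $\mathcal H^\sigma$ with the elements of $H^\sigma(\mathbb T)$ that are even in each variable. Thus $C_c^\infty(\Omega)\subset\mathcal H^\sigma\subset H^\sigma(\Omega)$ for $\sigma\ge0$. For $0\le\sigma\le1$ one has $\mathcal H^\sigma=H^\sigma(\Omega)$ and $\mathcal H^{-\sigma}=(H^\sigma(\Omega))'$.

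Throughout, $0\le s\le1$, $0<t<1$ and $\omega>0$. A *Riesz operator for $H^t$* is a symmetric operator $R:\mathcal H^t\to\mathcal H^{-t}$ with

$$
\langle Rv,v\rangle\sim\|v\|_t^2,\qquad v\in\mathcal H^t. \tag{2.1}
$$

The spectral norm corresponds to $R=A^t$. As in [BK], the control is measured in the dual norm.

**(CP)** *Given $f\in\mathcal H^{-1}$ and $y_*\in\mathcal H^s$, minimize*

$$
\frac12\|y-y_*\|_s^2+\frac\omega2\langle u,R^{-1}u\rangle
$$

*over $(y,u)\in\mathcal H^1\times\mathcal H^{-t}$ subject to $Ay=f+u$.*

### 2.2 Optimality Conditions and Regularity

Put

$$
g:=Ay_*-f,\qquad m:=2-s\ge1,\qquad \delta:=2m-2t>0 .
$$

The control depends on $f$ and $y_*$ only through $g$, which we call the *datum*. The tracking term equals $\frac12\|u-g\|_{-m}^2$. Hence the optimal control $u$ and the adjoint state $p$ are determined by

$$
A^mp+u=g,\qquad \omega u=Rp. \tag{2.2}
$$

With $K:=RA^{-m}$ this reads

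$$
u=Sg,\qquad S:=(\omega I+K)^{-1}K. \tag{2.3}
$$

These operators are defined on $\mathcal H^{-t-\delta}$. Indeed, $K$ maps this space into $\mathcal H^{-t}$ and is therefore compact on it. If $(\omega I+K)g=0$, then $g\in\mathcal H^{-t}$, and $v=A^{-m}g$ satisfies $\omega\|v\|_m^2+\langle Rv,v\rangle=0$. So $\omega I+K$ is injective, hence invertible.

For the spectral norm, $S=(I+\omega A^{m-t})^{-1}$ gains $\delta$ derivatives on the whole scale. We take this as the benchmark.

**Definition 2.1** *Let $\sigma\ge-t$. Problem (CP) is $\sigma$-regular if $\|Sg\|_\sigma\lesssim\|g\|_{\sigma-\delta}$ for all $g\in\mathcal H^{\sigma-\delta}$.*

**Proposition 2.2** *Problem (CP) is $\sigma$-regular if and only if $R:\mathcal H^{\sigma+2t}\to\mathcal H^\sigma$ is bounded. In particular, this property does not depend on $s$ or $\omega$.*

**Proof:** The condition on $R$ says that $K$ maps $X:=\mathcal H^{\sigma-\delta}$ boundedly into $\mathcal H^\sigma$. Let $B$ be one of the operators $K/\omega$ and $-S$, and let $B'$ be the other. Then $I+B$ and $I+B'$ are mutually inverse on $\mathcal H^{-t-\delta}\supset X$.

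If $B:X\to\mathcal H^\sigma$ is bounded, then $B$ is compact on $X$. The injective operator $I+B$ is therefore an automorphism of $X$. Consequently $B'=-B(I+B')$ also maps $X$ boundedly into $\mathcal H^\sigma$. □

**Remark 2.3** Suppose instead that the control is measured in the spectral norm $\|\cdot\|_{-t}$, $0\le t\le1$, and the state by a Riesz operator $R$ for $H^s$, $0<s<1$. Then $\bar u=A^{1-t}u$ and $\bar g=A^{1-t}g$ satisfy $\omega\bar u=RA^{t-2}(\bar g-\bar u)$. This is (2.3) with $s$ and $t$ interchanged. Our regularity results for $S$ therefore apply to the map $\bar g\mapsto\bar u$ as well.

## 3 The Riesz Operator in Wavelet Coordinates

### 3.1 Wavelet Bases

Let $V_j$, $j\ge j_0$, be the space of continuous piecewise multilinear functions on the uniform grid of width $2^{-j}$, and let $N_j:=\dim V_j$. Let $\{\psi_\lambda\}$ and $\{\tilde\psi_\lambda\}$ be biorthogonal bases of $L_2(\Omega)$ such that the $\psi_\lambda$ of level $|\lambda|\le j$ span $V_j$. The corresponding $\tilde\psi_\lambda$ span a space $\tilde V_j$. Write

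$$
|v|_j:=\Big(\sum_{|\lambda|=j}(v,\tilde\psi_\lambda)^2\Big)^{1/2},\qquad
[F]_j:=\Big(\sum_{|\lambda|=j}\langle F,\psi_\lambda\rangle^2\Big)^{1/2}.
$$

We assume the following standard properties, which hold for the bases used in [BK]; see [D, DKU].

**(W1)** $\|v\|_\sigma^2\sim\sum_j4^{\sigma j}|v|_j^2$ for $0\le\sigma\le1$.

**(W2)** $[v]_j\lesssim2^{-\sigma j}\|v\|_\sigma$ for $0\le\sigma\le1$.

**(W3)** The supports of $\psi_\lambda$ and $\tilde\psi_\lambda$ have diameter $\lesssim2^{-|\lambda|}$. The spaces $\tilde V_j$ have bases whose supports have uniformly bounded overlap. The wavelet transform on $V_j$ and its transpose cost $\mathcal O(N_j)$ operations.

From (W1), duality and the approximation properties of $V_{j-1}$ we obtain

$$
\|F\|_{-\sigma}^2\sim\sum_j4^{-\sigma j}[F]_j^2\quad(0\le\sigma\le1),\qquad
|v|_j\lesssim2^{-\sigma j}\|v\|_\sigma\quad(0\le\sigma\le2). \tag{3.1}
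$$

The discrete controls of [BK] lie in $\tilde V_J$. Their error is therefore at least

$$
e_J(u):=\inf_{\tilde v\in\tilde V_J}\|u-\tilde v\|_{-t}\sim\Big(\sum_{l>J}\varepsilon_l^2\Big)^{1/2},\qquad \varepsilon_l:=2^{-tl}[u]_l. \tag{3.2}
$$

By (3.1) and (W2),

$$
e_J(u)\lesssim2^{-(\sigma+t)J}\|u\|_\sigma,\qquad -t<\sigma\le1. \tag{3.3}
$$

For the spectral norm and $g\in L_2$ one has $u\in\mathcal H^\delta\subset\mathcal H^{1-t}$, so that $e_J(u)\lesssim2^{-J}\|g\|_0$.

### 3.2 The Exact Order of Approximation

Fix scaling factors $d_\lambda\sim2^{|\lambda|}$, for instance $d_\lambda=a(\psi_\lambda,\psi_\lambda)^{1/2}$, and put

$$
T_\rho v:=\sum_\lambda d_\lambda^{\rho}\,(v,\tilde\psi_\lambda)\,\psi_\lambda .
$$

For weights $\vartheta_0\ge0$ and $\vartheta_1>0$ define

$$
\langle R_\Psi v,v'\rangle:=\vartheta_0\,(T_tv,T_tv')+\vartheta_1\,a(T_{t-1}v,T_{t-1}v'). \tag{3.4}
$$

By (W1) this is a Riesz operator for $H^t$. Its matrix in the basis $\{d_\lambda^{-t}\psi_\lambda\}$ is $\vartheta_0$ times the mass matrix plus $\vartheta_1$ times the scaled stiffness matrix. Thus (3.4) covers the convex combinations of [BK, Definition 3.3].

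**Theorem 3.1** *Let $R=R_\Psi$ and $g\in L_2(\Omega)$, and suppose that the adjoint state $p$ is not constant. Then there are constants $0<c\le C<\infty$, depending on $g$ but not on $J$, such that*

$$
c\,2^{-J/2}\le e_J(u)\le C\,2^{-J/2},\qquad J\ge j_0. \tag{3.5}
$$

*Moreover, $u\notin\mathcal H^\sigma$ for $\sigma>\frac12-t$, and $u\notin L_2(\Omega)$ if $t\ge\frac12$.*

By (2.2), the excluded data are multiples of $1+\omega^{-1}R_\Psi1$. If $R_\Psi1=1$, they are just the constants.

The singular part of $u$ comes from the kinks of $T_{t-1}p$ along the grid hyperplanes. To describe them, let $\Sigma_j$ be the union of the grid hyperplanes of level $j$ in $\overline\Omega$, including $\partial\Omega$. Equip $\Sigma:=\bigcup_j\Sigma_j$ with surface measure, which is counting measure if $n=1$.

For $v\in V_j$ let $\Gamma v$ be the sum of the outward normal derivatives of $v$ from the cells adjacent to a face. It vanishes outside $\Sigma_j$ and does not depend on the choice of $j$. Multilinear functions are harmonic, so Green's formula gives

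$$
\int_\Omega\nabla v\cdot\nabla v'\,dx=\int_{\Sigma_j}(\Gamma v)\,v',\qquad v\in V_j,\ v'\in H^1(\Omega). \tag{3.6}
$$

Scaling on each cell yields

$$
\|\Gamma v\|_{L_2(\Sigma)}\lesssim2^{j/2}\|v\|_1,\qquad \|v\|_{L_2(\Sigma_j)}\lesssim2^{j/2}\|v\|_0,\qquad v\in V_j. \tag{3.7}
$$

**Proof of Theorem 3.1:** In this proof constants may depend on $g$. Put $z:=T_tp$ and $w:=T_{t-1}p$. Let $w_j$ be the part of the wavelet expansion of $w$ on level $j$, and let $w^l:=\sum_{j\le l}w_j$. By (2.2) and (3.4),

$$
\omega\,d_\lambda^{-t}\langle u,\psi_\lambda\rangle=\vartheta_0\,(z,\psi_\lambda)+\vartheta_1\,d_\lambda^{-1}a(w,\psi_\lambda). \tag{3.8}
$$

Define

$$
b^*:=\sup\{b\le2-t:\ p\in\mathcal H^{t+b}\}.
$$

Since $g-u\in\mathcal H^{-t}$ and $m\ge1$, we have $b^*\ge2-2t>0$.

*Step 1: Basic estimates.* Let $0<b<b^*$ and $0<\gamma<\min\{b,1\}$. By (3.1), (W1) and (3.7),

$$
\|w_j\|_1\lesssim2^{-bj},\qquad \|\Gamma w_j\|_{L_2(\Sigma)}\lesssim2^{(1/2-b)j}. \tag{3.9}
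$$

Likewise $|z|_j\lesssim2^{-bj}$. Hence $z\in\mathcal H^\gamma$, and (W2) gives

$$
[z]_l\lesssim2^{-\gamma l}. \tag{3.10}
$$

Let $v$ be a combination of wavelets of level $l$ whose coefficient vector has Euclidean norm one. By (3.6) and (3.7),

$$
|a(w,v)|\lesssim2^{l/2}\|\Gamma w^l\|_{L_2(\Sigma)}+\|w^l\|_0+2^l\|w-w^l\|_1 .
$$

Together with (3.8)–(3.10) this proves

$$
\varepsilon_l+2^{-l}[Aw]_l\ \lesssim\ 2^{-l/2}\|\Gamma w^l\|_{L_2(\Sigma)}+2^{-\gamma l}. \tag{3.11}
$$

Conversely, decay of $\varepsilon_l$ improves the regularity of $p$. Suppose that $\varepsilon_l\lesssim2^{-\gamma l}$ for every $\gamma<\gamma^*$, where $\gamma^*>0$. Then (3.1) gives $u\in\mathcal H^{\gamma-t}$ for $0<\gamma<\min\{\gamma^*,t\}$. By (2.2),

$$
b^*\ge\min\{\gamma^*,t\}+2-2t. \tag{3.12}
$$

*Step 2: The upper bound.* By (3.9) and (3.11) we may take $\gamma^*=\min\{b^*,\frac12\}$. Since $2-2t>0$, the minimum in (3.12) cannot equal $b^*$. Therefore

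$$
b^*\ge\min\{\tfrac52-2t,\ 2-t\}>\tfrac12 .
$$

By (3.9), $\Gamma w^l$ now converges in $L_2(\Sigma)$. We denote the limit by $\Gamma w$. Choosing $b$ and $\gamma$ larger than $\frac12$ in Step 1 gives

$$
\varepsilon_l\lesssim2^{-l/2},\qquad \eta_l:=2^{-l/2}[Aw]_l\lesssim1,\qquad [z]_l=o(2^{-l/2}). \tag{3.13}
$$

The upper bound in (3.5) follows from (3.2).

*Step 3: The kinks do not all cancel.* Suppose that $\Gamma w=0$. Summing the tail in (3.9) gives

$$
\|\Gamma w^l\|_{L_2(\Sigma)}\lesssim2^{(1/2-b)l},\qquad \tfrac12<b<b^* .
$$

Hence we may take $\gamma^*=\min\{b^*,1\}$ in (3.12), and we conclude that $b^*=2-t>1$.

Choose $b\in(1,b^*)$. The measure of $\Sigma_l$ is $\mathcal O(2^l)$, so for every $v\in C^\infty(\overline\Omega)$ formula (3.6) yields

$$
\int_\Omega\nabla w^l\cdot\nabla v\,dx=\mathcal O\big(2^{(1/2-b)l}\,2^{l/2}\big)\to0 .
$$

Thus $w$ is constant, and so $p\in V_{j_0}$. Since $p^{\rm e}\in H^\sigma(\mathbb T)$ for all $\sigma<2$, the gradient of this piecewise multilinear function has no jumps. It follows that $p^{\rm e}$ is harmonic on $\mathbb T$ and hence constant, contrary to our assumption. Therefore $\Gamma w\ne0$.

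*Step 4: The lower bound.* After a permutation of coordinates, there are a grid hyperplane $\Pi=\{x_1=x_1^*\}$ and a smooth function $\chi(x_2,\dots,x_n)$ with $\int_\Pi(\Gamma w)\chi=1$. For $l$ so large that $\Pi\subset\Sigma_l$, set

$$
\chi_l(x):=\chi(x_2,\dots,x_n)\,\big(1-2^l|x_1-x_1^*|\big)_+ .
$$

Then $\|\chi_l\|_0\lesssim2^{-l/2}$ and $\|\chi_l\|_1\lesssim2^{l/2}$.

The function $\chi_l$ vanishes on all other hyperplanes of level $l$ parallel to $\Pi$. Its squared $L_2$ norm on each of the $\mathcal O(2^l)$ transversal ones is $\mathcal O(2^{-l})$. Hence $1_{\Sigma_l}\chi_l$ is bounded in $L_2(\Sigma)$ and converges weakly to $1_\Pi\chi$. By (3.6), and by (3.9) with $b>\frac12$,

$$
a(w,\chi_l)=\int_{\Sigma_l}(\Gamma w^l)\chi_l+(w^l,\chi_l)+a(w-w^l,\chi_l)\ \longrightarrow\ 1 .
$$

On the other hand, (3.1) gives $|\chi_l|_i\lesssim\min\{2^{-l/2},2^{l/2-i}\}$. Expanding $\chi_l$ in wavelets, we find

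$$
|a(w,\chi_l)|\le\sum_i[Aw]_i\,|\chi_l|_i\lesssim\sum_i2^{-|i-l|/2}\eta_i .
$$

The $\eta_i$ are bounded. So there is an integer $L$ such that $\max_{|i-l|\le L}\eta_i\gtrsim1$ for all large $l$. By (3.8) and (3.13),

$$
\eta_i\lesssim2^{i/2}\varepsilon_i+o(1).
$$

Taking $l=J+L+1$ proves the lower bound in (3.5) for large $J$. It extends to all $J$ because $e_J(u)$ is nonincreasing.

Finally, (3.3) excludes $u\in\mathcal H^\sigma$ for $\sigma>\frac12-t$. If $u\in L_2$, then $[u]_l\to0$ and $e_J(u)=o(2^{-tJ})$, which is impossible for $t\ge\frac12$. □

## 4 A Rank Barrier for Arbitrary Riesz Operators

### 4.1 Far-Field Rank

Elements of $\mathcal H^\sigma$ restrict to distributions on $\Omega$, so they have germs at every $x\in\Omega$.

**Definition 4.1** *Let $T$ be a linear operator between two spaces of the scale. A far field of $T$ at $x\in\Omega$ is the germ at $x$ of $Tv$, where $v$ vanishes in some neighborhood of $x$. The dimension $r_T(x)\in\mathbb N_0\cup\{\infty\}$ of the space of these germs is the far-field rank.*

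Differential operators have rank zero. The usual multilevel constructions have bounded rank, for the following reason.

**Proposition 4.2** *(i) Whenever the sum or the product is defined,*

$$
r_{T+T'}\le r_T+r_{T'},\qquad r_{T'T}\le r_T+r_{T'} .
$$

*(ii) Let $X_0\subset X_1\subset\cdots$ be spaces, each spanned by finitely many functions whose supports cover no point more than $\kappa$ times. Let $Tv=\sum_jT^{(j)}v$ in the sense of distributions, with $T^{(j)}v\in X_j$. Suppose that there are $h_j\to0$ such that $T^{(j)}v$ vanishes on a ball whenever $v$ vanishes on its $h_j$-neighborhood and this neighborhood lies in $\Omega$. Then $r_T\le\kappa$.*

**Proof:** The estimate for sums is clear. Among the $v$ that vanish near $x$, those for which $Tv$ also vanishes near $x$ form a subspace of codimension $r_T(x)$. On this subspace the germ of $T'Tv$ is a far field of $T'$. This proves (i).

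In (ii), let $v$ vanish near $x$. All but finitely many $T^{(j)}v$ vanish on one fixed ball around $x$. So the far field is the germ of an element of some $X_j$. The spaces of germs of the $X_j$ are nested and have dimension at most $\kappa$. The same bound holds for their union. □

By (W3), part (ii) applies to the wavelet scalings and their adjoints. Hence

$$
R_\Psi=\vartheta_0T_t^*T_t+\vartheta_1T_{t-1}^*AT_{t-1}
$$

has bounded rank. The same argument covers wavelets and multiwavelets of any fixed order that have local primal and dual multiresolution bases. It also covers BPX-type operators on nested shape regular meshes of width tending to zero, and all finite sums and products of such operators.

### 4.2 The Lower Bound

For $k\in\mathbb N_0$ put $M_k:=\binom{n+k}{n}$.

**Theorem 4.3** *Let $R$ be any Riesz operator for $H^t$, $0<t<1$, and let $k\in\mathbb N_0$.*

*(i) If (CP) is $k$-regular, then $r_R(x)\ge M_k$ for almost every $x\in\Omega$.*

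*(ii) Let $G\subset\Omega$ be an open ball. If $(Rv)|_G\in C^{2k+1}(G)$ for all $v\in C_c^\infty(G)$, then $r_R\ge M_k$ on a dense open subset of $G$.*

If the far fields miss a $k$-jet, they are annihilated by a differential operator $P$. Then $PR$ is local, and therefore equal to a differential operator $Q$. We first show that an identity $PR=Q$ is incompatible with the scaling of (2.1).

For $x_0\in\Omega$ and $v\in C_c^\infty(\mathbb R^n)$ write $v_h(x):=v((x-x_0)/h)$. For fixed $v\ne0$ and $h\to0$,

$$
\|v_h\|_\sigma\sim h^{n/2-\sigma},\qquad \sigma\ge0. \tag{4.1}
$$

For integer $\sigma$ this follows by a change of variables. Both bounds for the other values follow from the logarithmic convexity of $\sigma\mapsto\|v_h\|_\sigma$. Similarly, $\|v_h\|_t\lesssim h^{n/2-t}\|v\|_{C^1}$ for $C^1$ functions supported in a fixed ball.

**Lemma 4.4** *Let $P_0\ne0$ and $Q_0$ be homogeneous differential operators with real constant coefficients, of orders $\ell$ and $\mu$. We allow $Q_0=0$ only if $\mu=0$. There is no family of numbers $I_h(v,\varphi)$ such that, for all $v,\varphi\in C_c^\infty(\mathbb R^n)$ and $h\to0$,*

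$$
I_h(v,\varphi)=h^{-\ell}\langle Rv_h,(P_0^*\varphi)_h\rangle+o(h^{n-\ell-2t}) \tag{4.2}
$$

*and*

$$
I_h(v,\varphi)=h^{n-\mu}\Big(\int\varphi\,Q_0v\,dx+o(1)\Big). \tag{4.3}
$$

**Proof:** Take $\varphi\ne0$ and $v=P_0^*\varphi$. The Fourier transform shows that $v\ne0$. By (2.1), (4.1) and (4.2),

$$
I_h(P_0^*\varphi,\varphi)\ge c\,h^{n-\ell-2t} \tag{4.4}
$$

for some $c>0$ and all small $h$. Comparison with (4.3) gives $\mu\ge\ell+2t>0$, so $Q_0\ne0$.

Next take any pair with $\int\varphi\,Q_0v\ne0$. By (4.2), $I_h(v,\varphi)=\mathcal O(h^{n-\ell-2t})$, and (4.3) gives $\mu\le\ell+2t$. Thus $2t=\mu-\ell$, which leaves only $t=\frac12$ and $\mu=\ell+1$.

In that case (4.3) and (4.4) imply $\int\varphi\,Q_0P_0^*\varphi>0$. But $Q_0P_0^*$ is real and homogeneous of odd order $2\ell+1$. It is therefore skew-symmetric, and the integral vanishes. □

**Proof of Theorem 4.3(i):** By Proposition 2.2 and interpolation with (2.1),

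$$
\|Rv\|_i\lesssim\|v\|_{i+2t},\qquad i=0,\dots,k. \tag{4.5}
$$

*Step 1: Pointwise jets.* Fix an integer $L>k+2t+n/2$. Let $(e_\nu)$ be an orthonormal basis of $\mathcal H^L$ consisting of eigenfunctions of $A$. Then $\sum_\nu\|e_\nu\|_{k+2t}^2<\infty$. By (4.5), $\sum_\nu|\partial^\alpha Re_\nu(x)|^2$ is finite for almost every $x$ and all $|\alpha|\le k$. At such $x$ define $\Lambda_\alpha(x)\in\mathcal H^{-L}$ by $\langle\Lambda_\alpha(x),e_\nu\rangle=\partial^\alpha Re_\nu(x)$. For each $v\in\mathcal H^L$ we then have

$$
\langle\Lambda_\alpha(x),v\rangle=\partial^\alpha Rv(x)\qquad\text{for almost every }x .
$$

For every ball $B\Subset\Omega$ with rational center and radius, choose a countable set that is $\|\cdot\|_L$-dense in $\{v\in C_c^\infty(B):\|v\|_L\le1\}$. Enumerate all these functions as $v^1,v^2,\dots$, and put

$$
\mathbf j_i(x):=\big(\langle\Lambda_\alpha(x),v^i\rangle\big)_{|\alpha|\le k}\in\mathbb R^{M_k},\qquad
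\mathbf G(x):=\sum_{i:\ x\notin\operatorname{supp}v^i}2^{-i}\,\mathbf j_i(x)\mathbf j_i(x)^T .
$$

Outside a null set, every $\mathbf j_i(x)$ is the limit of the means of $(\partial^\alpha Rv^i)_{|\alpha|\le k}$ over balls shrinking to $x$. At such a point, a linear relation between the germs of the $Rv^i$ implies the same relation between the $\mathbf j_i(x)$. Hence $r_R(x)\ge M_k$ if $\mathbf G(x)$ is nonsingular.

*Step 2: A differential identity.* Suppose that $\mathbf G$ is singular on a set $D$ of positive measure. The orthogonal projector onto its kernel equals $\lim_{N\to\infty}(\mathbf I+N\mathbf G(x))^{-1}$ and is therefore measurable. For $x\in D$ let $(c_\alpha(x))_{|\alpha|\le k}$ be its first nonzero column.

The functional $\sum_\alpha c_\alpha(x)\Lambda_\alpha(x)$ annihilates every $v^i$ whose support omits $x$. As a distribution on $\Omega$ it is thus supported in $\{x\}$, and its order is at most $L$. It consequently has the form

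$$
v\mapsto\sum_{|\beta|\le L}q_\beta(x)\,\partial^\beta v(x).
$$

Applying it to monomials multiplied by cutoff functions shows, by induction on $|\beta|$, that the $q_\beta$ are measurable. For every $v\in C_c^\infty(\Omega)$ we obtain

$$
\sum_\alpha c_\alpha\,\partial^\alpha Rv=\sum_\beta q_\beta\,\partial^\beta v \tag{4.6}
$$

almost everywhere on $D$.

*Step 3: Freezing the coefficients.* Replace $D$ by a subset of positive measure on which all coefficients are bounded and the exact orders $\ell$ of $\sum c_\alpha\partial^\alpha$ and $\mu$ of $\sum q_\beta\partial^\beta$ are constant. Here the zero operator has order zero. Extend the coefficients by zero outside $D$, so that (4.6) holds almost everywhere in $\Omega$.

Let $x_0\in D$ be a common $L_2$ Lebesgue point of the coefficients, and let $P_0$ and $Q_0$ be the two principal parts at $x_0$. Define $I_h(v,\varphi)$ by inserting $v_h$ in (4.6) and integrating against $\varphi_h$. The right side of (4.6) gives (4.3).

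On the left side, (4.1) and (4.5) give

$$
\|\partial^\alpha Rv_h\|_0=\mathcal O(h^{n/2-|\alpha|-2t}).
$$

So the terms with $|\alpha|<\ell$ contribute $\mathcal O(h^{n-\ell-2t+1})$. Moreover, $\|(c_\alpha-c_\alpha(x_0))\varphi_h\|_0=o(h^{n/2})$. Freezing the coefficients with $|\alpha|=\ell$ therefore causes an error $o(h^{n-\ell-2t})$. Integration by parts now yields (4.2), contradicting Lemma 4.4. □

**Proof of Theorem 4.3(ii):** For $x\in G$ let $Z(x)\subset\mathbb R^{M_k}$ be the space of $k$-jets at $x$ of the functions $Rv$, $v\in C_c^\infty(G\setminus\{x\})$. Its dimension is lower semicontinuous and at most $r_R(x)$. It suffices to show that the open set $\{\dim Z=M_k\}$ is dense in $G$.

Otherwise there is a nonempty open set on which $\dim Z<M_k$. Choose a point of this set at which $\dim Z$ is largest. Near this point the jets of finitely many fixed functions $Rv$ form a basis of $Z(x)$, and these jets are $C^{k+1}$ functions of $x$. Projecting a suitable fixed vector onto $Z(x)^\perp$, we obtain a ball $G'\Subset G$ and a nowhere vanishing $C^{k+1}$ vector field $(c_\alpha)$ on $G'$ that is orthogonal to $Z$.

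By the closed graph theorem, $v\mapsto(Rv)|_G$ is continuous from the smooth functions supported in $\overline{G'}$ to $C^k(G)$. Hence the functionals

$$
v\mapsto\sum_\alpha c_\alpha(x)\,\partial^\alpha Rv(x),\qquad x\in G',
$$

are distributions on $G'$ of uniformly bounded order, each supported in $\{x\}$. As before, (4.6) holds on $G'$ for $v\in C_c^\infty(G')$, now with continuous $q_\beta$. After shrinking $G'$, the exact orders $\ell$ and $\mu$ are constant.

Fix $x_0\in G'$ and define $I_h$ as above. Then (4.3) holds. Since $c_\alpha\in C^{\ell+1}$,

$$
\sum_\alpha(-\partial)^\alpha(c_\alpha\varphi_h)=h^{-\ell}\big(P_0^*\varphi+\eta^{(h)}\big)_h ,
$$

where $\eta^{(h)}$ is supported in $\operatorname{supp}\varphi$ and tends to zero in $C^1$. Integration by parts and the boundedness of $R:\mathcal H^t\to\mathcal H^{-t}$ give (4.2). This again contradicts Lemma 4.4. □

### 4.3 Smooth Data

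Part (ii) assumes no regularity estimate, so it yields a statement about individual smooth data. Recall that a subset of the Fréchet space $\mathcal H^\infty$ is *residual* if it contains a countable intersection of dense open sets.

**Theorem 4.5** *Let $R$ be a Riesz operator for $H^t$, $0<t<1$, with $r_R(x)<\infty$ for every $x\in\Omega$. Then each $g$ in a residual subset of $\mathcal H^\infty$ has the following property. For all $\omega>0$ outside a set of Hausdorff dimension zero, which may depend on $g$, the optimal control is not $C^\infty$ on any nonempty open subset of $\Omega$.*

We use two facts from potential theory [Ra, Chapter 3].

- Let $h_i$ be subharmonic and locally uniformly bounded above on a plane domain. Then the upper semicontinuous regularization $h^*$ of $h=\limsup_i h_i$ is subharmonic or identically $-\infty$, and $h=h^*$ outside a polar set (Brelot–Cartan).
- A subharmonic function that is not identically $-\infty$ takes this value only on a polar set. Borel polar sets have Hausdorff dimension zero.

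**Proof:** Let $G\Subset\Omega$ be a ball with rational center and radius. Suppose that $(Rv)|_G$ were smooth for all $v\in C_c^\infty(G)$. Then Theorem 4.3(ii) for all $k$, together with Baire's theorem, would give a point of infinite rank. Hence there are $v,\chi\in C_c^\infty(G)$ such that $\chi Rv$ is not smooth. For $g=A^mv\in\mathcal H^\infty$ and some $L$, this means

$$
\sup_{\xi\in\mathbb R^n}|\xi|^L\,|\widehat{\chi Kg}(\xi)|=\infty. \tag{4.7}
$$

By the Banach–Steinhaus theorem, (4.7) holds for a residual set of $g\in\mathcal H^\infty$. Take $g$ in the intersection of these sets over all $G$.

The operator $K$ is bounded, selfadjoint and positive on $\mathcal H^{-t}$ for the inner product $\langle\cdot,R^{-1}\cdot\rangle$. Therefore

$$
F(z):=(I+zK)^{-1}Kg
$$

is holomorphic on $\mathbb C\setminus(-\infty,-c]$ for some $c>0$, with values in the complexification of $\mathcal H^{-t}$. By (2.3), the optimal control is $zF(z)$ at $z=1/\omega$.

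Fix $G$. By (4.7) there are $\xi_i$ with $2\le|\xi_i|\to\infty$ and $|\widehat{\chi F(0)}(\xi_i)|\ge|\xi_i|^{-L}$. The functions

$$
h_i(z):=\frac{\log|\widehat{\chi F(z)}(\xi_i)|}{\log|\xi_i|}
$$

are subharmonic. They are locally uniformly bounded above, because $|\widehat{\chi F(z)}(\xi_i)|\lesssim|\xi_i|^t\|F(z)\|_{-t}$.

Since $h^*(0)\ge-L$, we have $\limsup_ih_i(z)>-\infty$ outside a polar set. For such $z$ the Fourier transform of $\chi F(z)$ does not decay rapidly, so $F(z)$ is not smooth on $G$. The union of the exceptional sets over the countably many $G$ has Hausdorff dimension zero. □

## 5 A Fast Riesz Operator of Minimal Rank

### 5.1 Construction

We apply a BPX-type operator of negative order [BPX, BPV] to the gradient. A factorization of this kind is familiar from the hypersingular integral operator [N]. To reach the minimal rank, we use splines that are as smooth as their total degree allows.

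Fix $k\in\mathbb N_0$. Let $\Xi$ be the list consisting of the $n$ unit vectors and the vectors $(1,q,\dots,q^{n-1})$, $q=1,\dots,k+1$. Any $n$ of these $n+k+1$ vectors are linearly independent, since generalized Vandermonde determinants with distinct positive nodes do not vanish. Define the box spline $\phi$ by

$$
\hat\phi(\theta)=\prod_{\zeta\in\Xi}\frac{1-e^{-i\zeta\cdot\theta}}{i\,\zeta\cdot\theta}.
$$

It is continuous, compactly supported and dyadically refinable with a finite mask. Outside finitely many hyperplanes it is locally a polynomial of total degree at most $k+1$ [BHR].

For $j\ge0$ and $\nu\in\mathbb Z^n/2^{j+1}\mathbb Z^n$, let $\phi_{j,\nu}$ be the periodization to $\mathbb T$ of $2^{jn/2}\phi(2^j\cdot-\nu)$. With $\tau:=1-t$, put

$$
b(w,w'):=\sum_{j\ge0}4^{-\tau j}\sum_\nu\langle w,\phi_{j,\nu}\rangle\langle w',\phi_{j,\nu}\rangle,\qquad w,w'\in H^{-\tau}(\mathbb T),
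$$

and

$$
\langle R_kv,v'\rangle:=(v,v')+2^{-n}\,t\,(1-4^{-\tau})\sum_{i=1}^nb\big(\partial_iv^{\rm e},\partial_i(v')^{\rm e}\big). \tag{5.1}
$$

Clearly $R_k1=1$, so the calibration on constants required in [BK] is retained.

### 5.2 Norm Equivalence and Regularity

The first estimate is a summable form of the Strang–Fix conditions.

**Lemma 5.1** *For $k+1\le\gamma<k+\frac32$ and $\theta\in[-\pi,\pi]^n$,*

$$
\sum_{\nu\in\mathbb Z^n\setminus\{0\}}|\nu|^{2\gamma}\,|\hat\phi(\theta+2\pi\nu)|^2\lesssim|\theta|^{2\gamma}. \tag{5.2}
$$

**Proof:** The factor of $\hat\phi(\theta+2\pi\nu)$ belonging to $\zeta$ has modulus

$$
\frac{2|\sin(\zeta\cdot\theta/2)|}{|\zeta\cdot\theta+2\pi\zeta\cdot\nu|}\lesssim\frac1{1+|\zeta\cdot\nu|}.
$$

If $\zeta\cdot\nu\ne0$, this bound holds with an additional factor $|\theta|$. Indeed, for $|\zeta\cdot\theta|\le\pi$ the denominator is at least $\pi|\zeta\cdot\nu|$, and otherwise $|\theta|\gtrsim1$.

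Given $\nu\ne0$, let $\Xi'\subset\Xi$ consist of $n$ directions with the smallest values of $|\zeta\cdot\nu|$. They form a basis, so the largest of these $n$ values is comparable to $|\nu|$. The same holds for the remaining $k+1$ directions. Since $\frac12<k+2-\gamma\le1$, we get

$$
|\nu|^\gamma|\hat\phi(\theta+2\pi\nu)|\lesssim|\theta|^{k+2}\prod_{\zeta\in\Xi'}(1+|\zeta\cdot\nu|)^{-(k+2-\gamma)} .
$$

For each of the finitely many choices of $\Xi'$, the map $\nu\mapsto(\zeta\cdot\nu)_{\zeta\in\Xi'}$ is injective into $\mathbb Z^n$. The product is therefore square summable. □

**Lemma 5.2** *One has $b(w,w)\sim\|w\|_{H^{-\tau}(\mathbb T)}^2$. Moreover, for $\tau\le\rho<k+\frac32$,*

$$
|b(w,w')|\lesssim\|w\|_{H^{\rho-2\tau}(\mathbb T)}\,\|w'\|_{H^{-\rho}(\mathbb T)}. \tag{5.3}
$$

**Proof:** Let $\hat w(\xi)$, $\xi\in\pi\mathbb Z^n$, be the coefficients of $w$ in the orthonormal Fourier basis, and let $\Theta_j:=2^{-j}\pi\mathbb Z^n\cap[-\pi,\pi)^n$. The discrete Parseval identity gives

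$$
b(w,w')=\sum_{j\ge0}4^{-\tau j}\sum_{\theta\in\Theta_j}F_{j,\theta}(w)\,\overline{F_{j,\theta}(w')}, \tag{5.4}
$$

where

$$
F_{j,\theta}(w):=\sum_{\nu\in\mathbb Z^n}\overline{\hat\phi(\theta+2\pi\nu)}\ \hat w\big(2^j(\theta+2\pi\nu)\big).
$$

Split $F_{j,\theta}=F^0_{j,\theta}+F^1_{j,\theta}$, where $F^0_{j,\theta}$ is the term with $\nu=0$.

Choose $\gamma>\rho$ as in Lemma 5.1. Put $W(\eta):=\min\{|\eta|,|\eta|^{-1}\}^\gamma$, with $W(0)=0$, and

$$
\mathcal N_{j,\theta}(w)^2:=\sum_{\nu\in\mathbb Z^n}W(\theta+2\pi\nu)^2\,\big|\hat w\big(2^j(\theta+2\pi\nu)\big)\big|^2 .
$$

By $|\hat\phi|\le1$, (5.2) and the Cauchy–Schwarz inequality,

$$
|\theta|^\gamma|F^0_{j,\theta}(w)|\lesssim\mathcal N_{j,\theta}(w),\qquad
|F^1_{j,\theta}(w)|\lesssim|\theta|^\gamma\mathcal N_{j,\theta}(w). \tag{5.5}
$$

For $|\sigma|<\gamma$, summing two geometric series gives

$$
\sum_j4^{\sigma j}\sum_{\theta\in\Theta_j}\mathcal N_{j,\theta}(w)^2
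=\sum_\xi|\hat w(\xi)|^2\sum_j4^{\sigma j}W(2^{-j}\xi)^2\lesssim\|w\|^2_{H^\sigma(\mathbb T)}. \tag{5.6}
$$

The products of two terms $F^0$ in (5.4) contribute at most

$$
\sum_\xi|\hat w(\xi)|\,|\hat w'(\xi)|\sum_{j:\ 2^{-j}\xi\in[-\pi,\pi)^n}4^{-\tau j}
\lesssim\sum_\xi(1+|\xi|)^{-2\tau}|\hat w(\xi)|\,|\hat w'(\xi)|,
$$

which is bounded by the right side of (5.3). By (5.5), each of the other three products is $\lesssim\mathcal N_{j,\theta}(w)\mathcal N_{j,\theta}(w')$. Apply the Cauchy–Schwarz inequality and (5.6) with $\sigma=\rho-2\tau$ and $\sigma=-\rho$. Both values are admissible because $|\rho-2\tau|\le\rho<\gamma$. This proves (5.3), and $\rho=\tau$ gives the upper bound for $b(w,w)$.

For the lower bound, keep only the terms with $|\theta|\le\epsilon$ in (5.4). Here $\epsilon\le1$ is so small that $|\hat\phi(\theta)|\ge\frac12$ for these $\theta$. We have $|F|^2\ge\frac12|F^0|^2-|F^1|^2$ and

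$$
\sum_{j\ge0:\ 2^{-j}|\xi|\le\epsilon}4^{-\tau j}\ge\tfrac14\,\epsilon^{2\tau}(1+|\xi|)^{-2\tau}.
$$

With (5.5) and (5.6) for $\sigma=-\tau$, it follows that

$$
b(w,w)\ge\big(c\,\epsilon^{2\tau}-C\epsilon^{2\gamma}\big)\|w\|^2_{H^{-\tau}(\mathbb T)},
$$

where $c,C>0$ do not depend on $\epsilon$. Since $\gamma>\tau$, the factor is positive for small $\epsilon$. □

**Theorem 5.3** *Let $0<t<1$ and $k\in\mathbb N_0$. Then $R_k$ is a Riesz operator for $H^t$ with the following properties.*

*(i) With $R=R_k$, problem (CP) is $\sigma$-regular for all $-t\le\sigma<k+\frac12$.*

*(ii) The far-field rank of $R_k$ is bounded on $\Omega$ and equals $M_k$ almost everywhere.*

*(iii) Given finitely many precomputed constants depending only on $n$, $k$ and $t$, the Galerkin matrix of $R_k$ on $V_J$ can be applied exactly in $\mathcal O(N_J)$ arithmetic operations.*

**Proof:** By Lemma 5.2,

$$
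\langle R_kv,v\rangle\sim\|v\|_0^2+\|\nabla v^{\rm e}\|^2_{H^{t-1}(\mathbb T)}\sim\|v\|_t^2 .
$$

Estimate (5.3) with $\rho=\sigma+1$ gives $|\langle R_kv,v'\rangle|\lesssim\|v\|_{\sigma+2t}\|v'\|_{-\sigma}$. So (i) follows from Proposition 2.2.

The term of level $j$ in $R_kv-v$ is a combination of the functions $\partial_i\phi_{j,\nu}$, summed over the $2^n$ reflections and restricted to $\Omega$. By refinability their spans are nested, and Proposition 4.2(ii) bounds the rank. Each far field involves only finitely many levels. Outside a countable union of hyperplanes it is therefore the germ of a polynomial of total degree at most $k$. Thus $r_{R_k}\le M_k$ almost everywhere. Theorem 4.3(i) gives equality.

For (iii), let $v\in V_J$ and split the series at level $J$. The numbers $\langle\partial_iv^{\rm e},\phi_{J,\nu}\rangle$ are obtained from the nodal values of $v^{\rm e}$ by a fixed finite stencil and a scaling. The refinement mask then gives the corresponding numbers on all levels $j<J$. Weighting them and applying the transposed steps evaluates the terms with $j\le J$. The cost is $\mathcal O(\sum_{j\le J}2^{nj})=\mathcal O(N_J)$.

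The terms with $j>J$ couple two hat functions of level $J$ only if their nodes are a bounded number of cells apart. By dilation and translation, the sum of these terms in the $L_2$-normalized nodal basis on $\mathbb T$ is $4^{tJ}$ times the periodization of one finite stencil. This stencil does not depend on $J$, and its entries are sums of geometrically convergent series. Applying it costs $\mathcal O(N_J)$ operations, as do even extension and its transpose. □

Theorems 4.3 and 5.3 together give

$$
\min\Big\{\operatorname*{ess\,sup}_{\Omega}r_R:\ R\text{ is a Riesz operator for }H^t\text{ and (CP) is }k\text{-regular}\Big\}=\binom{n+k}{n}.
$$

We do not know whether rank $M_k$ allows $\sigma$-regularity for some $\sigma\in[k+\frac12,k+1)$.

**Remark 5.4** Hierarchical matrices with nested bases [Bö] suggest a stronger notion of rank. Let $\bar r_R$ be the supremum, over balls $B$ with $3B\subset\Omega$, of

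$$
\dim\{(Rv)|_B:\ v=0\text{ on }3B\}.
$$

Finitely many far fields at $x$ can be represented on one small ball, so $r_R\le\bar r_R$. Thus $k$-regularity requires $\bar r_R\ge M_k\ge(k+1)^n/n!$.

This order is attained as well. Take for $\phi$ the tensor product B-spline of order $k+2$. Estimate (5.2) still holds: the largest coordinate of $\nu$ contributes a factor $|\theta|^{k+2}|\nu|^{-k-2}$, and each other coordinate a factor $\lesssim(1+|\nu_i|)^{-1}$. Lemma 5.2 and parts (i) and (iii) of Theorem 5.3 are unchanged.

For $v=0$ on $3B$, only levels with $\sqrt n\,(k+2)2^{-j}\ge\operatorname{diam}B$ contribute on $B$. By nestedness it suffices to count the splines on the finest of these levels that meet $B$ or one of its reflections. This gives $\bar r_R\le C_n(k+1)^n$, with $C_n$ independent of $k$.

### 5.3 Nested Iteration

For observation in $H^1$, the nested iteration strategy of [BK] now achieves the intended order.

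**Proposition 5.5** *Let $s=1$, $R=R_k$ with $k\ge1$, and $g\in L_2(\Omega)$. Given the load vector of $g$ on $V_J$ and the constants of Theorem 5.3(iii), one can compute $\bar p_J\in V_J$ and $\bar u_J\in\tilde V_J$ in $\mathcal O(N_J)$ operations such that*

$$
\|p-\bar p_J\|_1+\|u-\bar u_J\|_{-t}\lesssim2^{-J}\|g\|_0 .
$$

**Proof:** Here $m=1$ and $(A+\omega^{-1}R_k)p=g$. Theorem 5.3(i) gives $\|u\|_{1-t}\lesssim\|g\|_{t-1}\le\|g\|_0$. By (2.2), also $\|p\|_2\lesssim\|g\|_0$.

The operator $A+\omega^{-1}R_k$ is spectrally equivalent to $A$. Hence its Galerkin solutions $p_j\in V_j$ satisfy $\|p-p_j\|_1\lesssim2^{-j}\|g\|_0$. By (W1), its Galerkin matrices in the basis $\{d_\lambda^{-1}\psi_\lambda\}$ are uniformly well conditioned.

Solve exactly on level $j_0$. On each later level start from $\bar p_{j-1}$ and take a fixed number of conjugate gradient steps, enough to reduce the energy norm error by the factor $\frac14$. The energy norms $\Delta_j$ of $\bar p_j-p_j$ satisfy

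$$
\Delta_j\le\tfrac14\Delta_{j-1}+C\,2^{-j}\|g\|_0 ,
$$

so $\Delta_J\lesssim2^{-J}\|g\|_0$. By (W3) and Theorem 5.3(iii), the total cost is $\mathcal O(N_J)$. Finally, put

$$
\bar u_J:=\omega^{-1}\sum_{|\lambda|\le J}\langle R_k\bar p_J,\psi_\lambda\rangle\,\tilde\psi_\lambda .
$$

By (3.1) and (3.2), $\|u-\bar u_J\|_{-t}\lesssim e_J(u)+\|p-\bar p_J\|_t$. Estimate (3.3) with $\sigma=1-t$ completes the proof. □

## 6 Comparison with Published Numerical Results

We have made no new computations, but Theorem 3.1 can be compared with [BK, Table 4]. That table concerns the Neumann problem with $n=2$, $s=1$, $t=\frac12$ and $\omega=1$. Its last column gives the distance $D_j$ between the computed control on level $j$ and a reference control on level $10$.

If the level contributions $\varepsilon_l$ decay like $2^{-l/2}$, one expects $D_j$ to be proportional to $(2^{-j}-2^{-10})^{1/2}$. First order convergence would give $(4^{-j}-4^{-10})^{1/2}$ instead.

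| $j$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| $10^4D_j$ | 3.55 | 2.68 | 1.94 | 1.35 | 0.888 | 0.514 |
| $10^3D_j/(2^{-j}-2^{-10})^{1/2}$ | 1.43 | 1.54 | 1.60 | 1.63 | 1.64 | 1.64 |
| $10^3D_j/(4^{-j}-4^{-10})^{1/2}$ | 5.7 | 8.6 | 12.4 | 17.4 | 23.5 | 30.4 |

Table 1: Control errors from [BK, Table 4], normalized for order $1/2$ and for order $1$.

The quotient for order $1/2$ settles to three digits, while the quotient for order $1$ keeps growing. The three-dimensional results in [BK, Table 7], with reference level $7$, behave similarly. There the quotients for order $1/2$ are $1.50$, $1.63$ and $1.70$ for $j=4,5,6$.
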